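# Regularized sparse approximation of log-concave Markov graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Node regularization adds to belief propagation a quadratic penalty centred at the current means. On dense Gaussian graphs it can greatly improve the approximate marginals. We show that quadratic regularization is sufficient for non-Gaussian marginals as well, on every graph, once the penalty may join each node to a bounded number of others. We consider smooth log-concave local potentials coupled through an arbitrary well-conditioned precision matrix. For each accuracy, the couplings can be replaced by their mean field and a sparse quadratic penalty, whose degree does not depend on the number of variables. The replacement preserves marginals of bounded order, on average over the graph, and determines the covariance matrix and the normalizing constant. No assumption is made on girth, randomness, or the size of individual couplings or correlations. The penalty is found by a convergent deterministic iteration in cubic time for fixed accuracy. It follows that every Ising model of spectral width below one has approximately the local marginals of an Ising model of bounded degree, and that its free energy per node has a deterministic polynomial-time approximation scheme.

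**Keywords** Belief propagation · Approximate inference · Regularization · Log-concave distributions · Sparsification

## 1 Introduction

Deterministic approximate inference is best understood in two opposite regimes. When nodes have few neighbours and loops are long, belief propagation (BP) can be accurate because the graph resembles a tree. When nodes have many weak, randomly arranged links, their influence is nearly Gaussian and refined mean-field methods can be accurate. A given graph need not belong to either regime. It may combine short, strong loops with a dense structured background, and weak links may add up to strong dependence between non-adjacent nodes.

Kamper et al. (2018) modified BP by charging node $i$ a penalty $\frac{\lambda}{2}(x_i-m_i)^2$, where $m_i$ is an earlier estimate of its location. In the Gaussian case they proved convergence for large $\lambda$, and observed that the penalty also repairs much of the error in the precisions. They proposed studying other Markov graphs, cluster graphs and multiple regularization parameters. Behind these proposals lies a question about the reach of the principle. A quadratic penalty appears suited only to correcting second moments. Can it account for the whole effect of a dense loopy graph on non-Gaussian marginals?

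We show that it can, throughout a class of log-concave models with no restriction on the coupling graph. The proof has three parts. First, the inverse covariance matrix always differs from the coupling matrix by a nearly sparse matrix. Second, the couplings can be moved a long way without disturbing local marginals, provided that the predicted covariance moves little in each entry. Third, a damped iteration uses this freedom to reach a sparse matrix.

## 2 Literature review

Gaussian BP gives exact means when it converges, but generally not exact variances (Weiss and Freeman 2001). Node regularization was extended to multivariate Gaussian nodes by Kamper et al. (2020). Relevant guarantees for non-Gaussian models include the following.

1. Correlation decay gives deterministic algorithms on graphs of bounded degree (Weitz 2006). Montanari and Ren (2026) study the Ising free energy under a spectral condition, using a bound on the absolute row sums of the couplings.
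2. Naive mean field gives the free energy when the squared couplings have sum $o(p)$, where $p$ is the number of nodes (Basak and Mukherjee 2017; Jain et al. 2019). In our setting this sum can be of order $p$.
3. Dense models at this scale have been analysed for orthogonally invariant couplings, with universality results for certain delocalized matrices (Fan et al. 2026; Gorini et al. 2026).
4. A spectral condition alone suffices for randomized algorithms (Dalalyan 2017; Eldan et al. 2022).

To our knowledge, neither a reduction to bounded degree nor a deterministic approximation scheme was known under a spectral condition alone.

The form of our approximation is not new. Matching a tractable non-Gaussian model to a Gaussian one underlies adaptive TAP, expectation propagation and expectation consistent inference (Opper and Winther 2001, 2005; Minka 2001). In physics, the excess of the inverse covariance over the couplings is called the self-energy. Its locality is the premise of dynamical mean-field theory and its cluster extensions (Metzner and Vollhardt 1989; Maier et al. 2005). Lin and Lindsey (2019) prove that it vanishes outside the block of non-Gaussian variables. Our contribution is to prove approximate locality on all graphs, and to show that sparse approximations of this form reach any accuracy uniformly over the class.

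The proofs use the covariance representation of Helffer and Sjöstrand (1994) and the method of Frank and Wolfe (1956). They also draw on ideas from second-order Poincaré inequalities (Chatterjee 2009), interpolation with a quadratic perturbation (Guerra and Toninelli 2002) and weak regularity (Frieze and Kannan 1999).

## 3 The model

A *$k$-family* is an indexed collection of nonempty subsets of $\{1,\dots,p\}$, each of size at most $k$, with each node in at most $k$ of them. We consider

$$\pi(x)=Z^{-1}\exp\{-\tfrac12x'Sx+b'x-U(x)\},\qquad x\in\mathbb R^p, \tag{1}$$

under two assumptions.

1. $S$ is symmetric and $\alpha I\preceq S\preceq\beta I$, where $\alpha>0$.
2. $U$ is convex and $U(x)=\sum_aU_a(x_a)$, with the sum over a $k$-family. Each $U_a$ is $C^3$, with second and third partial derivatives bounded by $B$.

The vector $b$ and the graph of $S$ are arbitrary. We write $K$ and $c$ for positive constants that depend only on $\alpha,\beta,B,k$ and may change between occurrences. We fix one such constant $K_0$ with $\nabla^2U\preceq K_0I$.

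The Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix we put
$$[A]_r=\Big(p^{-1}\sum_{i,j}|A_{ij}|^r\Big)^{1/r}.$$
An orthogonal matrix with entries $\pm p^{-1/2}$ has $[A]_2=1$ but $[A]_4=p^{-1/4}$. The argument exploits this difference.

With $W_r$ denoting Wasserstein distance, we compare marginals through
$$\Delta_k(\pi,q)=\sup_{\mathcal F}\Big(p^{-1}\sum_{a\in\mathcal F}W_1(\pi_a,q_a)^2\Big)^{1/2}.$$
The supremum is over all $k$-families, so the sets need not be connected in any graph.

## 4 High-level approach

Choose a centre $m$, replace $\frac12x'Sx$ by its tangent at $m$, and add a quadratic penalty:

$$q(x)=Z_q^{-1}\exp\{-U(x)+(b-Sm)'x+\tfrac12m'Sm-\tfrac12(x-m)'\Lambda(x-m)\}. \tag{2}$$

The dense couplings now act only through $Sm$. The choice $\Lambda=\lambda I$ is the node penalty of Kamper et al. (2018), while $\Lambda=S$ returns $\pi$. Our main result is that a sparse $\Lambda$ is always enough. All proofs are given in Appendix 1.

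**Theorem 1** *For every model (1) and every $0<\epsilon<1/3$ there are a vector $m$ and a symmetric matrix $\Lambda$, with $\frac\alpha2I\preceq\Lambda\preceq2\beta I$ and at most*
$$D(\epsilon)=\exp\exp\{(\log(1/\epsilon))^K\}$$
*nonzero entries per row, such that the following hold. Put $\Sigma_q=\mathrm{Cov}_q^{-1}-\Lambda$.*

1. $\Delta_k(\pi,q)\le\epsilon$.
2. $[\mathrm{Cov}_\pi-(S+\Sigma_q)^{-1}]_2\le\epsilon$.
3. $\big|\log Z-\log Z_q-\frac12\log\det(\Lambda+\Sigma_q)+\frac12\log\det(S+\Sigma_q)\big|\le\epsilon p$.

*Given a point at which $\|\nabla\log\pi\|\le\sqrt p$, a deterministic algorithm finds $m$ and $\Lambda$ and approximates the marginals, $\mathrm{Cov}_\pi$ and $\log Z$ to these accuracies. Its cost is at most $\epsilon^{-K}p^3+F(\epsilon)p$, where $F$ depends only on $\epsilon,\alpha,\beta,B,k$.*

We count real arithmetic operations and evaluations of $U_a$ and $\nabla U_a$, and charge $O(p^3)$ for a spectral decomposition. Gradient descent supplies the starting point in $K\log(2+\|b-\nabla U(0)\|)$ steps. Each approximate marginal is returned as the law of an explicit function of boundedly many independent normal variables.

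The penalty must be allowed to join non-adjacent nodes. Take $U=0$, an orthogonal matrix $H$ with entries $\pm(p/3)^{-1/2}$, and
$$S=\begin{pmatrix}I&0&-H/2\\0&I&-H/2\\-H'/2&-H'/2&I\end{pmatrix}.$$
The eigenvalues are $1$ and $1\pm2^{-1/2}$, and all couplings are $O(p^{-1/2})$. Yet a Schur complement shows that the non-adjacent nodes $i$ and $i+p/3$ have covariance $1/2$, for each $i\le p/3$. If $\Lambda\succeq cI$ consists of node penalties and boundedly many original couplings per row, it gives them covariance $O(p^{-1/2})$.

## 5 Regularization updates

We first hold $m$ fixed and write $y=x-m$. For positive definite $S$, put
$$\Psi(S)=\min_h\log\int\exp\{-\tfrac12y'Sy+h'y-U(m+y)\}\,dy. \tag{3}$$
Let $h(S)$ be the minimizer and $\nu_S$ the corresponding distribution. It has mean zero, and integration by parts gives $h(S)=\mathbb E_{\nu_S}\nabla U(m+y)$. With $C(S)$ its covariance, we call
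$$\Sigma(S)=C(S)^{-1}-S$$
the *excess precision*. It satisfies $0\preceq\Sigma(S)\preceq K_0I$.

### 5.1 Keeping matrices sparse

Fix a tolerance $0<\delta\le c$. A *formula* is an expression built from symmetric matrices by three operations:

1. linear combinations;
2. products $XYX$;
3. spectral functions $f(X)$, where $f$ is bounded and Hölder continuous of order $1/2$.

All matrix norms, coefficients, numbers of terms, bounds on $f$ and Hölder constants must be at most $\delta^{-4}$. Square roots and well-conditioned inverses qualify, after making the scalar function constant outside the relevant interval.

Discarding the small entries of a matrix can destroy positive definiteness. The following lemma avoids this.

**Lemma 1** *Suppose $0\preceq A^-\preceq C\preceq A^+\preceq KI$. With $O(\delta^{-3})$ matrix operations one can find $X$ such that*
$$A^-\preceq X\preceq A^+,\qquad[X-C]_4\le K\delta^{1/2}.$$
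*The matrix $X$ is a formula of bounded depth in $A^-$, $A^+$ and matrices with at most $K\delta^{-2}$ nonzero entries per row.*

**Lemma 2** *A formula of bounded depth in matrices with at most $D$ nonzero entries per row is within $\delta$, in operator norm, of a symmetric matrix with at most $(2D)^{\delta^{-K}}$ nonzero entries per row. The latter is computable with $\delta^{-K}$ matrix operations. Here $K$ also depends on the depth.*

### 5.2 Computation on the sparse graph

**Lemma 3** *Suppose $\frac\alpha2I\preceq\Lambda\preceq2\beta I$, with at most $D$ nonzero entries per row. At a cost per node bounded in terms of $D$, $\delta$ and the model constants, one can deterministically obtain:*

1. *a distribution within $K\delta\sqrt p$ of $\nu_\Lambda$ in $W_2$, whose coordinates are explicit functions of boundedly many independent normal variables;*
2. *estimates of $h(\Lambda)$ and $\Psi(\Lambda)$ with errors at most $K\delta\sqrt p$ and $K\delta p$;*
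3. *a matrix $0\preceq\hat\Sigma\preceq K_0I$ with $[\hat\Sigma-\Sigma(\Lambda)]_2\le K\delta$, which is a formula of bounded depth in matrices with at most $(2D)^{\delta^{-K}}$ nonzero entries per row.*

### 5.3 The damped iteration

Let $\tau>0$ be a small constant, fixed in the proof of Theorem 4. Put
$$\gamma=\min(1/2,\tau\alpha^2/\beta),\qquad w_j=\beta(1-\gamma\alpha/\beta)^j.$$
Let $j^*$ be the first index with $w_{j^*}\le\tau\alpha^2$. The damping factors are $\gamma_j=\gamma$ for $j<j^*$ and $\gamma_{j^*}=1$. Note that $j^*$ does not depend on $p$ or $\delta$.

**Algorithm 1** $\mathrm{Reg}(j,S,L^-,L^+)$, started at $(0,S,\alpha I,\beta I)$.

1. If $j=j^*+1$, then $S$ is a formula. Obtain $\Lambda$ from Lemma 2 and $\hat\Sigma$ from Lemma 3, and return $(\Lambda,\hat\Sigma)$.
2. Otherwise set $\hat\Sigma=0$ and repeat the following $N=\lceil\log_2(1/\delta)\rceil$ times.
   - (a) Obtain $X$ from Lemma 1, applied to $(L^++\hat\Sigma)^{-1}\preceq(S+\hat\Sigma)^{-1}\preceq(L^-+\hat\Sigma)^{-1}$.
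   - (b) Define $T(M)=\{(1-\gamma_j)(M+\hat\Sigma)^{-1}+\gamma_jX\}^{-1}-\hat\Sigma$.
   - (c) Set $(\Lambda,\hat\Sigma)\leftarrow\mathrm{Reg}(j+1,T(S),T(L^-),T(L^+))$.
3. Return the last pair $(\Lambda,\hat\Sigma)$.

Thus the dense matrix is squeezed between two nearly sparse matrices, which coincide at the last level.

## 6 Convergence analysis

### 6.1 The excess precision

**Theorem 2** *There is a constant $\rho<1$ with the following property. If $\frac\alpha4I\preceq S\preceq4\beta I$, then for every $n\ge0$ there is a matrix $\Sigma_n$ such that*
$$\|\Sigma(S)-\Sigma_n\|\le K\rho^n,\qquad\|\Sigma_nv\|_4\le K2^n\|v\|_4\quad\text{for all }v.$$
*Consequently, for symmetric $J$ with $\|J\|\le2/\alpha$,*
$$|\mathrm{tr}(J\Sigma(S))|\le Kp[J]_4^c. \tag{4}$$

By duality, the rows of $\Sigma_n$ have $\ell^{4/3}$ norm at most $K2^n$. Every row of $\Sigma(S)$ is therefore within $\epsilon$ of a vector with $\epsilon^{-K}$ nonzero entries, however dense $S$ may be.

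### 6.2 Changing the couplings

Put $\ell=k^2$. A *test family* consists of $C^3$ functions $\phi_a(y_a)$, indexed by an $\ell$-family, with partial derivatives of orders zero to three bounded by one. Set $\Phi(S)=p^{-1}\{\Psi(S)-\frac12\log\det C(S)\}$ and define the pseudometric

$$d(S_0,S_1)=[\Sigma(S_0)-\Sigma(S_1)]_2+|\Phi(S_0)-\Phi(S_1)|+\sup_\phi\Big(p^{-1}\sum_a(\mathbb E_{\nu_{S_0}}\phi_a-\mathbb E_{\nu_{S_1}}\phi_a)^2\Big)^{1/2}.$$

In the next two statements, $S_0$ and $S_1$ lie between $\frac\alpha2I$ and $2\beta I$.

**Lemma 4** *We have $d(S_0,S_1)\le K[S_0-S_1]_2$ and*
$$\Delta_\ell(\nu_{S_0},\nu_{S_1})+p^{-1/2}\|h(S_0)-h(S_1)\|\le Kd(S_0,S_1)^{1/3}.$$

**Theorem 3** *If $J=(S_1+\Sigma(S_0))^{-1}-C(S_0)$, then $d(S_0,S_1)\le K[J]_4^c$.*

Theorem 3 is informative even when $[S_0-S_1]_2$ is of order one. This is what allows a dense matrix to be exchanged for a sparse one.

### 6.3 The precision components

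**Theorem 4** *For $\tau$ small enough, Algorithm 1 is well defined and its output satisfies*
$$d(\Lambda,S)+[\hat\Sigma-\Sigma(\Lambda)]_2\le K\delta^c.$$
*The spectrum of $\Lambda$ lies in $[\alpha-\delta,\beta+\delta]$, and each row has at most $\exp\exp\{(\log(1/\delta))^K\}$ nonzero entries.*

### 6.4 The mean components

To find the centre, run Algorithm 1 at the current $m$, obtain the estimate $\hat h$ of $h(\Lambda)$ from Lemma 3, and update
$$m\leftarrow m+\frac{b-Sm-\hat h}{\beta+K_0}. \tag{5}$$
The algorithm of Theorem 1 consists of $K\log(1/\delta)$ such updates, followed by a final run of Algorithm 1.

### 6.5 The converged posteriors

Theorem 3 also bounds the error of a penalty chosen by any other rule.

**Corollary 1** *If $\frac\alpha2I\preceq\Lambda\preceq2\beta I$ and the density (2) has mean $m$, then*
$$\Delta_k(\pi,q)\le K\,[(S+\Sigma_q)^{-1}-\mathrm{Cov}_q]_4^c.$$

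The right-hand side involves no expectation under $\pi$. If $U$ and $\Lambda$ are supported on a common forest, the marginals of $q$ are the beliefs of regularized sum-product BP on that forest.

## 7 Binary Markov graphs

**Corollary 2** *Fix $w<1$ and $k$. Consider the Ising model proportional to $\exp(\frac12\sigma'A\sigma+u'\sigma)$ on $\{-1,1\}^p$, with $u$ arbitrary and spectral width $\lambda_{\max}(A)-\lambda_{\min}(A)\le w$. For $0<\epsilon<1/3$, there is an Ising model on the same nodes, of degree at most $D(\epsilon)$ and spectral width at most $1-c$, within $\epsilon$ of it in $\Delta_k$. The marginals and $p^{-1}\log Z$ can be approximated to accuracy $\epsilon$ deterministically, at the cost stated in Theorem 1. The constants depend only on $w$ and $k$.*

For comparison, approximating the partition function is NP-hard at every fixed width above one (Galanis et al. 2024).

## 8 Concluding remarks and further research

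For the models considered here, the effect of an arbitrary dense graph on local marginals is that of a mean field and a quadratic penalty of bounded degree. No interactions of higher order have to be added.

The result has three limitations. The errors are averaged over the graph, so a small fraction of nodes may be poorly approximated. The bounds $D(\epsilon)$ and $F(\epsilon)$ are very large, so the algorithm is not a practical competitor to sampling. Finally, the sparse graph may have short loops, and our inference on it uses local quadrature instead of BP messages. It would be useful to know whether a degree polynomial in $1/\epsilon$ suffices, and whether the nested loops can be replaced by a single damped loop.

## Appendix 1: Proofs

### Preliminaries

We use the following standard facts about a density proportional to $e^{-V}$ with $\kappa I\preceq\nabla^2V\preceq KI$.

- $\mathrm{Var}\,g\le\mathbb E[\nabla g'(\nabla^2V)^{-1}\nabla g]\le\kappa^{-1}\mathbb E\|\nabla g\|^2$ (Brascamp and Lieb 1976).
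- $\mathbb E\nabla V=0$ and $\mathrm{Cov}^{-1}\preceq\mathbb E[\nabla V\nabla V']=\mathbb E\nabla^2V$.
- The mean is within $\sqrt{p/\kappa}$ of the mode.
- Adding $v'x$ to $V$ moves the distribution by at most $\|v\|/\kappa$ in $W_2$.

The first two give $0\preceq\Sigma(S)\preceq K_0I$. For distributions with covariances bounded by $KI$,
$$\Delta_\ell(\nu,\tilde\nu)+[\mathrm{Cov}_\nu-\mathrm{Cov}_{\tilde\nu}]_2\le Kp^{-1/2}W_2(\nu,\tilde\nu). \tag{6}$$
For the first term, restrict an optimal coupling $(y,z)$ to each set. For the second, write $\mathrm{Cov}\,y-\mathrm{Cov}\,z=\mathrm{Cov}(y-z,y)+\mathrm{Cov}(z,y-z)$ and use $\|\mathrm{Cov}(g,y)\|^2\le\|\mathrm{Cov}\,y\|\,\mathrm{Var}\,g$ for scalar $g$.

Given a test family, put $U_\theta(y)=U(m+y)+\sum_a\theta_a\phi_a(y_a)$. An $\ell$-family splits greedily into at most $\ell^2$ classes of disjoint sets, and the derivative matrices of each class are block diagonal. Hence, for $\|\theta\|_\infty\le1$,
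$$\|\nabla^2U_\theta\,v\|_r\le K\|v\|_r\quad(r=2,4),\qquad\|\nabla^3U_\theta[v]\|_{\mathcal S_4}\le K\|v\|_4. \tag{7}$$
Here $\|M\|_{\mathcal S_4}^4=\mathrm{tr}\{(MM')^2\}$, and $\nabla^3U_\theta[v]$ is the derivative of the Hessian in direction $v$.

Call $(S,\theta)$ *admissible* if $\frac\alpha4I\preceq S\preceq4\beta I$ and $\|\theta\|_\infty\le r_0$. The constant $r_0\le\min(1,\alpha/4)$ is chosen so that $S+\nabla^2U_\theta\succeq\kappa I$, with $\kappa=\alpha/8$. We define $\Psi$, $C$ and $\Sigma$ for admissible pairs by using $U_\theta$ in (3).

### Proof of Lemma 1

Let $\mathrm{soft}(x)=\mathrm{sign}(x)(|x|-\delta)_+$ act entrywise, and put $G(X)=\frac12\|\mathrm{soft}(C-X)\|_F^2$. This function is convex, has a 1-Lipschitz gradient, and vanishes at $C$. Let $P=(A^+-A^-)^{1/2}$ and $g(x)=\min(1,x_+/\delta^2)$. Starting from $X_0=A^-$, set
$$Y_t=\mathrm{soft}(C-X_t),\qquad V_t=A^-+Pg(PY_tP)P,\qquad X_{t+1}=X_t+\frac{V_t-X_t}{t+1}.$$
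All $V_t$ and $X_t$ lie between $A^-$ and $A^+$. The rows of $C-X_t$ have norm at most $K$. Thus $Y_t$ has at most $K\delta^{-2}$ nonzero entries per row and $\|Y_t\|\le K/\delta$. Since $X_t$ is the average of $V_0,\dots,V_{t-1}$, it is a formula of the required kind for $t\le\lceil\delta^{-3}\rceil$.

Write $C=A^-+PMP$ with $0\preceq M\preceq I$. If $x_i$ are the eigenvalues of $PY_tP$, then
$$\langle Y_t,C-V_t\rangle\le\sum_i\{(x_i)_+-x_ig(x_i)\}\le p\delta^2.$$
As $\nabla G(X_t)=-Y_t$, convexity gives $\langle Y_t,C-X_t\rangle\ge G(X_t)$. The Lipschitz bound on the gradient now yields
$$(t+1)G(X_{t+1})\le tG(X_t)+p\delta^2+Kp/(t+1).$$
At $t=\lceil\delta^{-3}\rceil$ we have $G(X_t)\le Kp\delta^2$. Each entry $x$ of $C-X_t$ satisfies $x^4\le K\,\mathrm{soft}(x)^2+8\delta^2x^2$. Summing gives $[C-X_t]_4^4\le K\delta^2$. □

### Proof of Lemma 2

We show by induction on the depth that any accuracy $\eta\in(0,1)$ is attained with $(2D)^{(\delta\eta)^{-K}}$ nonzero entries per row and $(\delta\eta)^{-K}$ operations. Linear combinations and products are immediate.

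For $f(X)$, rescale so that $X$ and its symmetric approximant $\tilde X$ have norm at most one. A Bernstein polynomial of degree $n\le(\delta\eta)^{-K}$ approximates $f$ within $\eta/2$ on $[-1,1]$. Its Chebyshev coefficients are at most twice its supremum. The three-term recurrence for the Chebyshev polynomials $\mathsf T_i$ gives
$$\|\mathsf T_i(X)-\mathsf T_i(\tilde X)\|\le\Big(i+2\sum_{j<i}j\Big)\|X-\tilde X\|=i^2\|X-\tilde X\|.$$
It therefore suffices to approximate $X$ within a fixed power of $\delta\eta$. If $\tilde X$ has $\tilde D$ nonzero entries per row, the polynomial in $\tilde X$ has at most $(1+\tilde D)^n$. This closes the induction. □

### Proof of Lemma 3

Put $\tilde U(y)=U(m+y)-U(m)-\nabla U(m)'y$ and $V(y)=\frac12y'\Lambda y+\tilde U(y)$. With $s=\delta^2$ and independent standard normal vectors $g^t$, define
$$y^0=0,\qquad y^{t+1}=y^t-s\nabla V(y^t)-u^t+\sqrt{2s}\,g^t.$$
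Here $u^t$ is a deterministic vector within $s^{3/2}$ of $\mathbb E[y^t-s\nabla V(y^t)]$ in each coordinate.

Couple this with the stationary Langevin diffusion $Y$ of $\nu_\Lambda$, using the same noise. Its drift is $-(\nabla V-\mathbb E\nabla V)$, and its increments over time $s$ have $L^2$ norm at most $K\sqrt{sp}$. Hence $Y_{ts}$ obeys the exactly centred recursion up to an $L^2$ error of $Ks^{3/2}\sqrt p$ per step. Centring contracts $L^2$, and $y-s\nabla V(y)$ is $(1-s\alpha/2)$-Lipschitz. So $e_t=\|y^t-Y_{ts}\|_{L^2}$ satisfies
$$e_{t+1}\le(1-s\alpha/2)e_t+Ks^{3/2}\sqrt p,\qquad e_0\le K\sqrt p.$$
At $n=\lceil\delta^{-3}\rceil$ this gives $e_n\le K\delta\sqrt p$.

For $t\le n$, the coordinate $y_i^t$ depends only on noise within distance $n$ of $i$ in the graph of $\Lambda$ and $U$. Its number of arguments, Lipschitz constant and value at zero are bounded in terms of $D$ and $\delta$. The $u^t$, and the expectations below, can thus be computed successively by quadrature at bounded cost per node. This proves part 1. It also gives the estimate of $h(\Lambda)$, since $\nabla U$ is Lipschitz.

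Replace $U(m+\cdot)$ in (3) by $z\tilde U$, for $0\le z\le1$. The resulting function of $z$ is convex, is explicit at zero, and equals $\Psi(\Lambda)+U(m)$ at one. Its derivative $-\mathbb E\tilde U$ is bounded by $Kp$. Because $\|\nabla\tilde U(y)\|\le K\|y\|$, the coupling above estimates this derivative within $K\delta p$. A Riemann sum with $\lceil1/\delta\rceil$ points proves part 2.

The Gaussian Poincaré inequality gives $\|\mathrm{Cov}\,y^n\|\le2s\sum_t(1-s\alpha/2)^{2t}\le K$. This covariance vanishes between nodes at distance above $2n$. Compute a symmetric $\hat C$, with the same range, within $\delta$ of it in operator norm. By (6), $[\hat C-C(\Lambda)]_2\le K\delta$.

To obtain $\hat\Sigma$, clip the spectrum of $\hat C$ to $[(2\beta+K_0)^{-1},2/\alpha]$, invert, subtract $\Lambda$, and clip to $[0,K_0]$. These operations are Lipschitz in Frobenius norm and send $C(\Lambda)$ to $\Sigma(\Lambda)$. This proves part 3. □

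### Proof of Lemma 4

The log-integral in (3) is jointly convex in $(S,\theta,h)$, so $\Psi(S,\theta)$ is convex. It is smooth by the implicit function theorem, with gradient $(-C/2,-(\mathbb E\phi_a)_a)$. Its second derivative in direction $(A,v)$ is at most the one with $h$ held fixed, namely
$$\mathrm{Var}\Big(\tfrac12y'Ay+\sum_av_a\phi_a\Big)\le K\,\mathbb E\Big\|Ay+\sum_av_a\nabla\phi_a\Big\|^2\le K(\|A\|_F^2+\|v\|^2). \tag{8}$$
Here we used $\mathbb Ey=0$. So $C$ and $(\mathbb E\phi_a)_a$ are $K$-Lipschitz on admissible pairs. The spectral bounds on $C$ then give the first assertion.

For the second, take for each set $a$ a 1-Lipschitz function that vanishes at zero and attains $W_1$. For $0<s\le1$, clip it at $\pm s^{-2}$ and mollify at scale $s$. Its expectations change by at most $Ks$, and its derivatives of orders zero to three are now at most $Ks^{-2}$. Hence $\Delta_\ell\le Ks+Ks^{-2}d$. Take $s=d^{1/3}$ if $d\le1$, and otherwise use $\Delta_\ell\le K$.

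Finally, the functions $\partial_iU(m+y)$ are $K$-Lipschitz and are indexed by an $\ell$-family. This bounds the difference in $h$. □

### Proof of Theorem 2

We prove the theorem for every admissible pair. Let $\nu\propto e^{-V}$ be its centred distribution and $H=\nabla^2V=S+\nabla^2U_\theta$. Let $X_t$ be the diffusion with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. The Jacobian $G_t=\partial X_t/\partial X_0$ solves $\dot G_t=-H(X_t)G_t$, so $\|G_t\|\le1$.

The operator $\mathcal A=-\mathcal L+H$ is self-adjoint on $L^2(\nu;\mathbb R^p)$, with $\mathcal A\succeq\kappa$. The Helffer–Sjöstrand identity states that $\mathrm{Cov}(g_1,g_2)=\mathbb E[\nabla g_1'\mathcal A^{-1}\nabla g_2]$. In particular, $\mathbb E\mathcal A^{-1}u=Cu$ for constant vectors $u$.

Fix $v$ and put $\xi_*=\mathcal A^{-1}C^{-1}v$. Then $\mathbb E\xi_*=v$, $\|\xi_*\|_{L^2}\le K\|v\|$ and $\mathbb E[H\xi_*]=C^{-1}v$. Therefore
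$$\Sigma v=\mathbb E[\nabla^2U_\theta\,\xi_*]. \tag{9}$$

*A regularized iteration with fixed mean.* For a constant $\lambda>0$ chosen below, define
$$\xi_0=v,\qquad(\mathcal A+\lambda)\xi_{n+1}=\lambda\xi_n+u_n, \tag{10}$$
where the constant vector $u_n$ is chosen so that $\mathbb E\xi_{n+1}=v$. It is unique because $u\mapsto\mathbb E(\mathcal A+\lambda)^{-1}u$ is positive definite. Each $\xi_n$ is linear in $v$.

The error $e_n=\xi_n-\xi_*$ has mean zero, and $(\mathcal A+\lambda)e_{n+1}-\lambda e_n$ is constant. Taking the inner product with $e_{n+1}$ gives $(\kappa+\lambda)\|e_{n+1}\|_{L^2}\le\lambda\|e_n\|_{L^2}$. Thus
$$\|e_n\|_{L^2}\le K\rho^n\|v\|,\qquad\rho=\lambda/(\lambda+\kappa). \tag{11}$$

*Fourth moments.* Let $f$ be a bounded $C^1$ vector field with bounded Jacobian. By the Feynman–Kac formula, $\xi=(\mathcal A+\lambda)^{-1}f$ equals $\int_0^\infty e^{-\lambda t}\mathbb E_x[G_t'f(X_t)]\,dt$. The derivative of $G_t$ in direction $w$ is
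$$-\int_0^tG_tG_s^{-1}\,\nabla^3U_\theta(X_s)[G_sw]\,G_s\,ds.$$
Differentiating $\xi$, and using the Markov property at time $s$ and the symmetry of third derivatives, we obtain
$$\nabla\xi(x)=\int_0^\infty e^{-\lambda t}\,\mathbb E_x\big[G_t'\,(\nabla f-\nabla^3U_\theta[\xi])(X_t)\,G_t\big]\,dt.$$
In particular, $\xi$ is again bounded with bounded Jacobian.

Write $M(\xi)=(\mathbb E\|\xi\|_4^4)^{1/4}$ and $R(\xi)=(\mathbb E\|\nabla\xi\|_{\mathcal S_4}^4)^{1/4}$. By (7), Minkowski's inequality and stationarity, there is a constant $K_1>0$, independent of $\lambda$, with
$$\lambda R(\xi)\le R(f)+K_1M(\xi). \tag{12}$$

For a centred scalar $g$, the Poincaré inequality applied to $g^2$ and $g$ gives
$$\mathbb Eg^4\le4\kappa^{-1}\mathbb E[g^2\|\nabla g\|^2]+\kappa^{-2}(\mathbb E\|\nabla g\|^2)^2.$$
By Cauchy–Schwarz, $\|g\|_{L^4}\le K_2\|\nabla g\|_{L^4}$ with $K_2=\sqrt{5/\kappa}$. The fourth powers of the row norms of a matrix sum to at most the fourth power of its $\mathcal S_4$ norm. Since $\mathbb E\xi_n=v$, it follows that
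$$M(\xi_n)\le z_n:=\|v\|_4+K_2R(\xi_n).$$
Choose $\lambda=2K_1K_2$. Equations (10) and (12) give $z_{n+1}\le z_n+z_{n+1}/2$, so $M(\xi_n)\le2^n\|v\|_4$.

Now define $\Sigma_nv=\mathbb E[\nabla^2U_\theta\,\xi_n]$. Its two bounds follow from (7), (9) and (11). Applying them to the columns of $J$, and using Hölder's inequality, gives
$$|\mathrm{tr}(J\Sigma)|\le Kp\,(2^n[J]_4+\rho^n).$$
For $J\ne0$, take the least $n\ge0$ with $(\rho/2)^n\le[J]_4$. This proves (4). □

### Proof of Theorem 3

Fix a test family and write $\bar\Sigma=\Sigma(S_0)$. On admissible pairs define
$$f(S,\theta)=\Psi(S,\theta)+\tfrac12\log\det(S+\bar\Sigma)+\sum_a\theta_a\mathbb E_{\nu_{S_0}}\phi_a.$$
Then $\nabla f(S_0,0)=0$. Give pairs the norm $\|(A,\theta)\|^2=\|A\|_F^2+\|\theta\|^2$. By (8), $\nabla f$ is $L$-Lipschitz for a constant $L$. Enlarge $L$ so that it also bounds the operator norm of $\nabla_Sf$ and the maximum norm of $\nabla_\theta f$.

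*The path.* Put $S_t=(C(S_0)+tJ)^{-1}-\bar\Sigma$ for $0\le t\le1$. At both endpoints, and hence throughout, $C(S_0)+tJ$ lies between $(2\beta I+\bar\Sigma)^{-1}$ and $(\frac\alpha2I+\bar\Sigma)^{-1}$. Thus $\frac\alpha2I\preceq S_t\preceq2\beta I$ and $\|J\|\le2/\alpha$.

Let $P_t=(S_t,0)$ and $\mathcal B=\{(A,\theta):A=A',\ \|A\|\le r_0,\ \|\theta\|_\infty\le r_0\}$. Take $z=(A,\theta)\in\mathcal B$, and evaluate $C$ and $\Sigma$ at $P_t+z$. Put $M=S_t+A+\bar\Sigma$ and $E=\Sigma-\bar\Sigma=C^{-1}-M$. Then $2\nabla_Sf=M^{-1}-C$, and direct multiplication gives
$$E=2C^{-1}(\nabla_Sf)M,\qquad2M(\nabla_Sf)M=E-ECE,\qquad\dot S_t=-(M-A)J(M-A).$$
It follows that
$$\langle\nabla_Sf,\dot S_t\rangle=-\tfrac12\mathrm{tr}(JE)+\tfrac12\mathrm{tr}(JECE)+O(K\|A\|_F\|\nabla_Sf\|_F).$$
Apply (4) to both $\Sigma$ and $\bar\Sigma$. With $\omega=[J]_4^c$, we obtain
$$|\partial_tf(P_t+z)|\le K\{p\omega+\|\nabla f(P_t+z)\|^2+\|z\|^2\}. \tag{13}$$

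*Controlling the gradient.* Let $\eta=\min(r_0,1/2)/L$ and define
$$\mathcal E(t)=\max_{z\in\mathcal B}\Big\{f(P_t+z)-\frac{\|z\|^2}{2\eta}\Big\}-\min_{z\in\mathcal B}\Big\{f(P_t+z)+\frac{\|z\|^2}{2\eta}\Big\}.$$
The first objective is strictly concave and the second strictly convex. The maps $z\mapsto\pm\eta\nabla f(P_t+z)$ are $\frac12$-contractions of $\mathcal B$ into itself, so their fixed points $z^\pm$ are the unique optimizers.

Write $g_t=\nabla f(P_t)$. The fixed-point equations give $\|\nabla f(P_t+z^\pm)\|\le2\|g_t\|$ and $\|z^\pm\|\le2\eta\|g_t\|$. In particular $\mathcal E(0)=0$. Testing with $z=\pm\eta g_t/2$ gives $\mathcal E(t)\ge\eta\|g_t\|^2/2$. By the envelope theorem and (13),
$$\dot{\mathcal E}(t)\le K(p\omega+\|g_t\|^2)\le K(p\omega+\mathcal E(t)).$$
Gronwall's inequality yields $\|g_t\|^2\le Kp\omega$ on $[0,1]$.

At $t=1$, this bounds the first and third terms of $d(S_0,S_1)$ by $K\sqrt\omega$, uniformly over test families. Integrating (13) at $z=0$ gives $|f(P_1)-f(P_0)|\le Kp\omega$. Finally, $f(P_0)=p\Phi(S_0)$ and $|f(P_1)-p\Phi(S_1)|\le Kp[\Sigma(S_1)-\bar\Sigma]_2$. This bounds the second term. □

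### Proof of Theorem 4

*The intervals shrink.* We claim that each call at level $j\le j^*$ satisfies
$$\alpha I\preceq L^-\preceq S\preceq L^+\preceq\beta I,\qquad\|L^+-L^-\|\le w_j.$$
This holds at level zero. Put $P=L^-+\hat\Sigma$, $Q=L^++\hat\Sigma$ and $R=X^{-1}$, so that $P\preceq R\preceq Q\preceq(\beta/\alpha)P$. The map $T$ preserves order and sends $[L^-,L^+]$ into itself.

Suppose $j<j^*$. The harmonic mean is at most the arithmetic mean, so
$$T(L^+)+\hat\Sigma\preceq Q-\gamma(Q-R).$$
For $1\le x\le\beta/\alpha$ we have $(1-\gamma+\gamma/x)^{-1}\ge1+(\gamma\alpha/\beta)(x-1)$. Applying this to $P^{-1/2}RP^{-1/2}$ gives
$$T(L^-)+\hat\Sigma\succeq P+(\gamma\alpha/\beta)(R-P).$$
Subtracting gives $T(L^+)-T(L^-)\preceq(1-\gamma\alpha/\beta)(L^+-L^-)$, which proves the claim. At level $j^*$ the map $T$ is constant, so $T(S)=T(L^\pm)$.

*Sparsity.* By Lemmas 1 and 3, each level adds a bounded number of layers to the formulas for $L^\pm$. Since $j^*$ is a constant, the input to step 1 is a formula of bounded depth. Its leaves are the identity, the sparse matrices of Lemma 1, and sparse matrices from earlier visits to step 1.

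If $D$ bounds the row counts so far, the next visit multiplies $\log(2D)$ by at most $\delta^{-K}$. There are $N^{j^*+1}$ visits. This gives the stated degree bound, with $\delta^{-K}$ matrix operations in total. The spectral bound on $\Lambda$ follows from Lemma 2.

*Contraction.* Consider one pass through step 2 and put $J=\gamma_j\{X-(S+\hat\Sigma)^{-1}\}$. Then
$$\|J\|\le\gamma_jw_j/\alpha^2\le\tau,\qquad[J]_4\le K\delta^{1/2}.$$
For $\alpha I\preceq M\preceq(\beta+K_0)I$ and small $\tau$, define
$$R_J(M)=(M^{-1}+J)^{-1}-M=\sum_{i\ge1}(-MJ)^iM.$$
The series shows that $\|R_J(M)\|\le K\tau$ and that $R_J$ is $K\tau$-Lipschitz in Frobenius norm.

We have $T(S)=S+R_J(S+\hat\Sigma)$. Keeping the same $J$, put $S_*=S+R_J(S+\Sigma(S))$. For small $\tau$ this lies between $\frac\alpha2I$ and $2\beta I$, and $(S_*+\Sigma(S))^{-1}-C(S)=J$. Theorem 3 and Lemma 4 give
$$d(T(S),S)\le d(S_*,S)+d(T(S),S_*)\le K\delta^c+K\tau[\hat\Sigma-\Sigma(S)]_2.$$
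The last constant does not depend on $\tau$ or $j^*$. Fix $\tau$ so that $K\tau\le1/2$.

Define the error of a pair to be $d(\Lambda,S)+[\hat\Sigma-\Sigma(\Lambda)]_2$. It dominates $[\hat\Sigma-\Sigma(S)]_2$. If all calls at level $j+1$ have error at most $e_{j+1}$, successive passes at level $j$ satisfy
$$\text{new error}\le e_{j+1}+K\delta^c+\tfrac12\,\text{old error}.$$
On the first pass, the old error is replaced by $[\Sigma(S)]_2\le K_0$. After $N$ passes we may therefore take $e_j=2e_{j+1}+K\delta^c$. Lemmas 2–4 give $e_{j^*+1}\le K\delta$. As $j^*$ is constant, $e_0\le K\delta^c$. □

### Proof of Theorem 1

For a centre $m$, put $b(m)=Sm+h(S)$, recalling that $h(S)$ depends on $m$. The translate of $\nu_S$ by $m$ is model (1) with potential vector $b(m)$. So $m\mapsto b(m)$ is the inverse of the mean map, and its Jacobian $C(S)^{-1}$ lies between $\alpha I$ and $(\beta+K_0)I$.

With $h(S)$ in place of $\hat h$, update (5) is thus a contraction whose fixed point is the mean of $\pi$. By Theorem 4 and Lemmas 3 and 4, $\|\hat h-h(S)\|\le K\delta^c\sqrt p$ at every centre. The starting point is within $K\sqrt p$ of the mean. After $K\log(1/\delta)$ updates,
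$$\|b-Sm-h(S)\|+\|b-Sm-h(\Lambda)\|\le K\delta^c\sqrt p. \tag{14}$$

In the variable $y=x-m$, both $\pi$ and $q$ have linear coefficient $b-Sm$. By (14), they are within $K\delta^c\sqrt p$ in $W_2$ of the translates of $\nu_S$ and $\nu_\Lambda$, respectively. Parts 1 and 2, with error $K\delta^c$, follow from (6), Lemma 4 and Theorem 4.

Expanding the log-integral in (3) about its minimizer, and using (14), gives
$$\log Z=b'm-\tfrac12m'Sm+\Psi(S)+O(K\delta^cp).$$
The same holds for $\log Z_q$ with $\Psi(\Lambda)$. Now use $\Psi(S)=p\Phi(S)-\frac12\log\det(S+\Sigma(S))$ and the corresponding identity for $\Lambda$. Part 3 follows, since $|\Phi(S)-\Phi(\Lambda)|\le K\delta^c$ and the matrices $\Sigma(S)$, $\Sigma(\Lambda)$ and $\Sigma_q$ agree within $K\delta^c$ in $[\cdot]_2$.

Lemma 3 supplies the marginals and the estimates of $\Psi(\Lambda)$ and $\Sigma(\Lambda)$ needed to evaluate these approximations. Taking $\delta$ to be a large fixed power of $\epsilon$ gives the stated accuracy, degree and cost. □

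### Proof of Corollary 1

Since $q$ has mean $m$, it is the translate of $\nu_\Lambda$, and $b-Sm=h(\Lambda)$. Apply Theorem 3 with $S_0=\Lambda$ and $S_1=S$. By Lemma 4, both $\Delta_k(\nu_\Lambda,\nu_S)$ and $p^{-1/2}\|b-Sm-h(S)\|$ are at most $K[J]_4^c$. The second bound and (6) compare $\pi$ with the translate of $\nu_S$. □

### Proof of Corollary 2

We use the Gaussian decomposition employed by Bauerschmidt and Bodineau (2019). Adding a multiple of $I$ to $A$ leaves the distribution unchanged, so assume its spectrum lies in $[(1-w)/2,(1+w)/2]$.

Let $x\mid\sigma\sim N(u+A\sigma,A)$. The joint density is proportional to $\exp\{\sigma'x-\frac12(x-u)'A^{-1}(x-u)\}$. Hence $x$ follows model (1) with
$$S=A^{-1}-I,\qquad b=A^{-1}u,\qquad U(x)=\sum_i(\tfrac12x_i^2-\log\cosh x_i),$$
and both assumptions hold. The two normalizing constants differ by an explicit Gaussian factor. Given $x$, the spins are independent with means $\tanh x_i$. Their marginal probabilities are therefore expectations of Lipschitz functions of $x_a$, and Theorem 1 gives the algorithm.

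For the sparse Ising model, take $m$ and $\Lambda$ from that theorem. Let $\tilde A$ be a polynomial in $\Lambda$, of degree $K\log(1/\delta)$, within $\delta$ of $(I+\Lambda)^{-1}$ in operator norm. It has the required sparsity, and its spectrum lies in $[c,1-c]$. The matrix $\tilde\Lambda=\tilde A^{-1}-I$ is within $K\delta$ of $\Lambda$, so Lemma 4 gives $\Delta_k(\nu_{\tilde\Lambda},\nu_\Lambda)\le K\delta^{1/3}$.

Reversing the decomposition, the translate of $\nu_{\tilde\Lambda}$ arises from an Ising model with couplings $\tilde A$ and a suitable field. Its spin marginals are within $K\delta^c\le\epsilon$ of the original ones in $\Delta_k$. □

## References

Basak, A., Mukherjee, S.: Universality of the mean-field for the Potts model. Probab. Theory Relat. Fields **168** (2017)

Bauerschmidt, R., Bodineau, T.: A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal. **276** (2019)

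Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. **22** (1976)

Chatterjee, S.: Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Relat. Fields **143** (2009)

Dalalyan, A.S.: Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B **79** (2017)

Eldan, R., Koehler, F., Zeitouni, O.: A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Relat. Fields **182** (2022)

Fan, Z., Misiakiewicz, T., Wang, L., Wen, G.G.: Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102 (2026)

Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3** (1956)

Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19** (1999)

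Galanis, A., Kalavasis, A., Kandiros, A.V.: On sampling from Ising models with spectral constraints. In: APPROX/RANDOM (2024)

Gorini, N., Jones, C., Kunisky, D., Pesenti, L.: Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729 (2026)

Guerra, F., Toninelli, F.L.: Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model. J. Math. Phys. **43** (2002)

Helffer, B., Sjöstrand, J.: On the correlation for Kac-like models in the convex case. J. Stat. Phys. **74** (1994)

Jain, V., Koehler, F., Risteski, A.: Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In: STOC (2019)

Kamper, F., du Preez, J.A., Steel, S.J., Wagner, S.: Regularized Gaussian belief propagation. Stat. Comput. **28**, 653–672 (2018)

Kamper, F., Steel, S.J., du Preez, J.A.: Regularized Gaussian belief propagation with nodes of arbitrary size. J. Mach. Learn. Res. **21** (2020)

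Lin, L., Lindsey, M.: Sparsity pattern of the self-energy for classical and quantum impurity problems. arXiv:1902.04796 (2019)

Maier, T., Jarrell, M., Pruschke, T., Hettler, M.H.: Quantum cluster theories. Rev. Mod. Phys. **77** (2005)

Metzner, W., Vollhardt, D.: Correlated lattice fermions in $d=\infty$ dimensions. Phys. Rev. Lett. **62** (1989)

Minka, T.P.: Expectation propagation for approximate Bayesian inference. In: UAI (2001)

Montanari, A., Ren, M.: Free energy of Ising models under a spectral condition. arXiv:2608.06500 (2026)

Opper, M., Winther, O.: Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. Phys. Rev. E **64** (2001)

Opper, M., Winther, O.: Expectation consistent approximate inference. J. Mach. Learn. Res. **6** (2005)

Weiss, Y., Freeman, W.T.: Correctness of belief propagation in Gaussian graphical models of arbitrary topology. Neural Comput. **13** (2001)

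Weitz, D.: Counting independent sets up to the tree threshold. In: STOC (2006)
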